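# ON THE FEASIBLE NEGATIVE CURVATURE AVAILABLE TO INERTIA-CONTROLLING METHODS AT A DEAD POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren, Gill and Murray attempt to leave a dead point of a quadratic program by releasing one or two constraints from a working set with a positive-definite reduced Hessian. We determine how much of the best feasible negative curvature can be obtained by releasing $k$ constraints when all choices are made optimally. If the working set may contain artificial bounds, the worst-case fraction is of order $k/n$, where $n$ is the number of variables and $2\le k\le n$. The guarantee holds whatever the number, conditioning and degeneracy of the active constraints. For directions computed from the KKT equations, the fraction is asymptotic to $k/(4n)$ when $k\to\infty$ and $k/n\to0$. Without artificial constraints, no positive fraction can be guaranteed in the Euclidean norm for any $k<n$. The results concern the existence of a good working set, and do not give an efficient rule for finding one.

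**Key words.** Quadratic programming, dead point, negative curvature, artificial constraints, degeneracy.

**AMS subject classifications.** 65K05, 90C20, 15A18

**1. Introduction.** We consider the quadratic program

$$(1.1)\qquad \text{minimize}\quad \varphi(x)=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad \mathcal Ax\ge b,$$

where $H$ is a symmetric matrix of order $n$. An inertia-controlling method for (1.1) maintains a *working set* of linearly independent constraints, and deletes constraints only when the reduced Hessian is positive definite (see Gill et al. [7]). The working set may include *artificial* constraints that are not part of the problem, such as temporary bounds on the variables.

A first-order point with a positive-definite reduced Hessian and some zero multipliers is called a *dead point*. It is NP-hard to decide whether such a point is a local minimizer (see Murty and Kabadi [11] and Pardalos and Schnitger [12]). Forsgren, Gill and Murray [5] give a scheme for continuing from a dead point. It deletes constraints, keeping the reduced Hessian positive definite, until the release of one or two more gives negative curvature. They prove that two suffice when all the constraints with zero multipliers are artificial. Otherwise the direction found may be infeasible, and they warn that the scheme might cycle.

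The scheme could be improved by choosing the working set more carefully, or by releasing $k>2$ constraints. This paper determines the most that these changes can achieve. Suppose that the working set is chosen optimally from the active constraints and artificial bounds. Let $r_k(n)$ be the worst-case ratio of the feasible negative curvature then obtainable from the KKT equations to the best feasible negative curvature. (Precise definitions are given in Section 2.) We show that for $2\le k<n$,

$$(1.2)\qquad \frac{k-1}{\big(\sqrt{n-1}+\sqrt{n+k-2}\,\big)^2}\;\le\; r_k(n)\;\le\;\frac{\omega}{(\sqrt n-\sqrt\omega\,)^2-1},\qquad \omega=\frac{k^2-1}{4k}.$$

For $k=2$ the two sides are asymptotic to $1/(4n)$ and $3/(8n)$. If $k\to\infty$ and $k/n\to0$, both are asymptotic to $k/(4n)$. If the direction need not satisfy the KKT equations, the corresponding ratio $\hat r_k(n)$ satisfies

$$(1.3)\qquad \frac{k-1}{n+k-2}\;\le\;\hat r_k(n)\;\le\;\frac{k-1}{n-1}.$$

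The upper bounds come from problems with simple bounds. The lower bounds hold for arbitrary inequality constraints, so neither degeneracy nor ill-conditioning changes the order of the worst case. Artificial constraints are essential for this conclusion. There are nondegenerate vertices at which every working set with fewer than $n-k$ of them gives an arbitrarily small ratio.

At a nondegenerate dead point that is not a local minimizer, the existence of *some* negative curvature with $k=2$ follows from the structure of minimal noncopositive matrices (see Cottle et al. [4] and Väliaho [16]). That argument gives no bound on the ratio. For unconstrained problems, curvature bounds for directions computed from a factorization are given by Moré and Sorensen [10] and Forsgren et al. [6]. These concern specific pivoting rules, and depend on the conditioning of a triangular factor. Blekherman et al. [2] bound the smallest eigenvalue of a matrix whose principal submatrices of order $k$ are positive semidefinite. Their Corollary 1 gives the ratio $(k-1)/(n-1)$ when there are no constraints and $H$ has zero diagonal, and their extremal matrices belong to the family used in Section 3. We know of no earlier bound of the form (1.2) under inequality constraints.

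The main difficulty is to keep the direction feasible while the working set is built. We use the trace of an inverse as a potential, in the spirit of Batson et al. [1], but in a form that is not spoiled when a blocking constraint is added. The examples are given in Section 3, and the lower bounds are proved in Sections 4–6.

**2. Basics.**

**2.1. Notation.** The vector $x$ is a feasible point of (1.1), and $\mathcal A_x$ is the matrix of all constraints active at $x$. Its rows may be linearly dependent. The vector $e_j$ is the $j$-th column of the identity, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a symmetric matrix $C$ and a subspace $L$, we write $C_L=Q^TCQ$, where the columns of $Q$ are an orthonormal basis for $L$. A vector $a$ is said to *vanish on* $L$ if $a^Tp=0$ for all $p\in L$.

**2.2. Assumptions.** Two assumptions are made.

**A1.** The first-order necessary conditions hold at $x$.

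**A2.** The point $x$ is not a local minimizer.

By A1 and Carathéodory's theorem, $Hx+c=A_+^T\mu_+$, where $\mu_+>0$ and $A_+$ consists of $m_+\ge0$ linearly independent rows of $\mathcal A_x$. We fix such a matrix and define

$$n_0=n-m_+,\qquad \mathcal C=\{p\mid A_+p=0,\ \mathcal A_xp\ge0\},\qquad \gamma=\max\{-p^THp\mid p\in\mathcal C,\ \|p\|\le1\}.$$

The cone $\mathcal C$ consists of the feasible directions along which $\varphi$ has zero slope. A first-order point is a local minimizer if and only if $p^THp\ge0$ on $\mathcal C$ (see Majthay [8] and Contesse [3]). Hence A2 states that $\gamma>0$.

**2.3. Terminology.** A matrix $W$ of full row rank is an *admissible working set* if

(i) it contains the rows of $A_+$;

(ii) each other row is a row of $\mathcal A_x$ (a *regular constraint*) or a vector $\pm e_j^T$ (an *artificial bound*); and

(iii) $H$ is positive definite on the null space of $W$.

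Condition (iii) holds trivially if $W$ is square, so admissible working sets exist. An admissible working set need not contain every active constraint. The same is true of the working sets generated in [5, Section 8].

A vector $p\in\mathcal C$ is a *$k$-direction* for $W$ if $Wp$ has at most $k$ nonzero components. It is *conjugate* if $Hp$ lies in the range of $W^T$, that is, if

$$\begin{pmatrix}H&W^T\\W&0\end{pmatrix}\begin{pmatrix}p\\-\lambda\end{pmatrix}=\begin{pmatrix}0\\v\end{pmatrix}$$

for some $\lambda$ and some $v$ with at most $k$ nonzero components. The directions computed in [5] solve these equations with $k\le2$.

Let $\hat\gamma_k$ be the maximum of $-p^THp$ over all admissible $W$ and all $k$-directions for $W$ with $\|p\|\le1$. Let $\gamma_k$ be the same maximum over conjugate $k$-directions. Then $0\le\gamma_k\le\hat\gamma_k\le\gamma$. The numbers $r_k(n)$ and $\hat r_k(n)$ are the infima of $\gamma_k/\gamma$ and $\hat\gamma_k/\gamma$ over all problems with $n$ variables and all points satisfying A1 and A2.

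**2.4. The effect of the choices made.** The following example shows that the cycling anticipated in [5] does occur. Let $c=0$, let the constraints be $0\le x\le e$, and let

$$H=\begin{pmatrix}3&-2&-2&4\\-2&3&-2&0\\-2&-2&3&0\\4&0&0&4\end{pmatrix}.$$

Start Algorithm 8.1 of [5] at the origin, with the four lower bounds in the working set. No single bound or pair of bounds gives feasible negative curvature, so bound 4, which has the largest diagonal element, is deleted. The Schur complement has one negative diagonal element, and the direction $e_1-e_4$ is computed. Bound 4 blocks it at a zero step and is added, while bound 1 is kept as an artificial constraint.

The next pass deletes this artificial constraint. Again there is one negative diagonal element, and the direction is $e_4-\frac43e_1$. Bound 1 blocks it and is added, while bound 4 becomes artificial. The third pass deletes bound 4, and the sequence repeats. (If a bound keeps its regular status after a zero step, the first pass repeats instead.)

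Yet when bound 1 has been deleted, $p=(\frac43,1,1,0)^T$ is a conjugate 2-direction with $p^THp=-\frac{10}3$. The failure is therefore due to the choices made. The quantities $\gamma_k$ and $\hat\gamma_k$ measure the loss that remains when the choices are optimal.

**3. Limits on the Available Curvature.** For $0<\tau<n$, consider the origin in the problem

$$(3.1)\qquad \text{minimize}\quad \tfrac12x^T(\tau I-ee^T)x\qquad\text{subject to}\quad 0\le x\le e.$$

The origin is a nondegenerate vertex, $H$ has one negative eigenvalue, and $\gamma=n-\tau$. Every working set consists of bounds. It is admissible if and only if the set $S$ of free variables satisfies $|S|<\tau$.

**THEOREM 3.1.** *Let $1\le k<n$. If $\tau=1$, then $\hat\gamma_k/\gamma=(k-1)/(n-1)$ in (3.1). If $k\ge2$ and $\omega=(k^2-1)/(4k)$, there is a value of $\tau$ for which*

$$\frac{\gamma_k}{\gamma}\le\frac{\omega}{(\sqrt n-\sqrt\omega\,)^2-1}.$$

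*Proof.* If $\tau=1$, then $S$ is empty and a $k$-direction has at most $k$ nonzero components. Hence $-p^THp=(e^Tp)^2-\|p\|^2\le(k-1)\|p\|^2$, with equality for $p=e_1+\dots+e_k$.

Now let $k\ge2$. We have $\sqrt n-\sqrt\omega>1$, directly for $n=3$, and from $\omega<n/4$ for $n\ge4$. Choose $\tau$ so that

$$\sqrt{\omega n}\le\tau<\sqrt{\omega n}+1\qquad\text{and}\qquad \tau-\tfrac12(k+1)\ \text{is an integer}.$$

Then $\omega<\tau<n$. Let $p$ be a conjugate $k$-direction, and put $\sigma=e^Tp$ and $\theta=\tau-|S|$. Conjugacy gives $p_j=\sigma/\tau$ for $j\in S$. The other components sum to $\sigma\theta/\tau$, and at most $k$ of them are nonzero. Therefore

$$\|p\|^2\ge\frac{\sigma^2}{\tau^2}\Big(|S|+\frac{\theta^2}k\Big)=\frac{\sigma^2}{\tau^2}\Big(\tau-\frac k4+\frac{(\theta-k/2)^2}{k}\Big)\ge\frac{\sigma^2}{\tau^2}(\tau-\omega),$$

because $\theta-k/2$ is half an odd integer. It follows that $-p^THp=\sigma^2-\tau\|p\|^2\le\tau\omega\|p\|^2/(\tau-\omega)$, and so

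$$\frac{\gamma_k}\gamma\le\frac{\tau}{\tau-\omega}\cdot\frac{\omega}{n-\tau}\le\frac{\sqrt n}{\sqrt n-\sqrt\omega}\cdot\frac{\omega}{n-\sqrt{\omega n}-1}\le\frac{\omega}{(\sqrt n-\sqrt\omega\,)^2-1}.\qquad\square$$

This proves the upper bounds in (1.2) and (1.3). In particular, no guarantee is possible for $k=1$.

At a vertex, artificial constraints are not needed to make the reduced Hessian positive definite. They may nevertheless be needed to obtain good curvature. For $\varepsilon>0$, consider the problem

$$(3.2)\qquad \text{minimize}\quad -\tfrac12(e^Tx)^2\qquad\text{subject to}\quad e^Tx+\varepsilon x_j\ge0\ \ (1\le j\le n),\quad -e\le x\le e.$$

**THEOREM 3.2.** *Let $1\le k<n$. The origin is a nondegenerate vertex of (3.2) with $\gamma=n$. If an admissible working set has fewer than $n-k$ artificial bounds, each of its $k$-directions satisfies $-p^THp\le\varepsilon^2\|p\|^2$.*

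*Proof.* The matrix $\mathcal A_x=ee^T+\varepsilon I$ is nonsingular, and $\gamma=n$ since $e\in\mathcal C$. As $H$ is negative semidefinite, an admissible working set is square. It therefore has more than $k$ regular rows, and $e^Tp+\varepsilon p_j=0$ for some $j$. Hence $-p^THp=(e^Tp)^2\le\varepsilon^2\|p\|^2$. $\square$

**4. Reduction to a Subspace with One Negative Eigenvalue.** We now turn to the lower bounds. Let $p^*$ be a unit vector in $\mathcal C$ that attains $\gamma$. By changing the signs of some variables, we may assume that $p^*\ge0$.

The transposed rows of $\mathcal A_x$ and the vectors $e_j$ will be called *normals*. Define

$$\mathcal K=\{p\in\mathcal C\mid p\ge0\}=\{p\mid A_+p=0,\ a^Tp\ge0\text{ for every normal }a\}.$$

A *working subspace* is the set of vectors in the null space of $A_+$ that are orthogonal to a given collection of normals.

Let $\Pi$ be the orthogonal projector onto the null space of $A_+$, and define the vector $h$ by $h_j=\|\Pi e_j\|$. Then $\|h\|^2=\operatorname{trace}\Pi=n_0$. For $p\in\mathcal K$ we have $0\le p_j=(\Pi e_j)^Tp\le h_j\|p\|$, so that $\|p\|^2\le\|p\|\,h^Tp$. Hence

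$$(4.1)\qquad \|p\|\le h^Tp\le\sqrt{n_0}\,\|p\|\qquad\text{for all } p\in\mathcal K.$$

Throughout this section, $B$ is a symmetric matrix and $\delta$ is a positive number such that

$$(4.2)\qquad p^TBp\le-\delta\,(h^Tp)^2\qquad\text{for some nonzero }p\in\mathcal K.$$

In Section 6, $B$ will be $H$ plus a multiple of the identity.

**4.1. States.** A *state* is a pair $(L,C)$ with the following properties. The set $L$ is a working subspace on which $h$ does not vanish, $B$ is positive definite on $L\cap h^\perp$, and $C=B+d\,e_ie_i^T$ for some index $i$ and some $d\ge0$. The rank-one term represents a bound that has been only partly imposed.

Let $u$ be the minimizer of $p^TCp$ on $\{p\in L\mid h^Tp=1\}$, and let the columns of $Z$ be a basis for $L\cap h^\perp$. The *data* of the state are $u$ and

$$f=u^TCu,\qquad N=Z(Z^TCZ)^{-1}Z^T,\qquad \psi=\operatorname{trace}N,\qquad w=f\psi+\|u\|^2,$$

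with $N=0$ if $L$ has dimension one. Note that $N$ is positive semidefinite, and that

$$(4.3)\qquad Z^TCu=0,\qquad Z^TCN=Z^T,\qquad Nh=0.$$

LEMMA 4.1. *If $f<0$, then $C_L$ is nonsingular with exactly one negative eigenvalue, and $\operatorname{trace}C_L^{-1}=w/f$.*

*Proof.* For the basis $M=(u\ \ Z)$ of $L$, the matrix $M^TCM$ is block diagonal with blocks $f$ and $Z^TCZ$. This gives the inertia. The matrix $M(M^TCM)^{-1}M^T=uu^T/f+N$ does not depend on the choice of basis. For an orthonormal basis its trace is $\operatorname{trace}C_L^{-1}$. $\square$

LEMMA 4.2. *Given the data of a state $(L,C)$ and a normal $a$, define*

$$N(s)=N-sNaa^TN,\qquad u(s)=u-s(a^Tu)Na,\qquad f(s)=f+s(a^Tu)^2.$$

(i) *If $Na\ne0$ and $s=1/(a^TNa)$, these are the data of the state $(L\cap a^\perp,C)$.*

(ii) *If $C=B$, $a=e_i$, $d\ge0$ and $s=d/(1+dN_{ii})$, they are the data of $(L,B+d\,e_ie_i^T)$.*

(iii) *The corresponding values of $\psi$ and $w$ are affine functions of $s$:*

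$$\psi(s)=\psi-s\|Na\|^2,\qquad w(s)=w+s\big((a^Tu)^2\psi-f\|Na\|^2-2(a^Tu)\,u^TNa\big).$$

*Proof.* In case (i), $N(s)$ is symmetric, its range lies in $L'=L\cap a^\perp\cap h^\perp$, and $N(s)Cz=z$ for $z\in L'$. These properties determine the matrix $N$ of the new state. Also $a^Tu(s)=0$, $h^Tu(s)=1$, and $z^TCu(s)=0$ for $z\in L'$ by (4.3). Thus $u(s)$ is the new minimizer.

In case (ii), the expression for $N(s)$ is the Sherman–Morrison formula. Since $d(1-sN_{ii})=s$, (4.3) gives $Z^T(B+d\,e_ie_i^T)u(s)=0$. In both cases, $f(s)$ follows by substitution.

For (iii), expand $f(s)\psi(s)+\|u(s)\|^2$. The two terms in $s^2$ are $\mp s^2(a^Tu)^2\|Na\|^2$, and they cancel. $\square$

**4.2. Open and final states.** A state with $u\in\mathcal K$ is said to be

$$\begin{cases}\textit{open}&\text{if } w<0\text{ and }w+\delta\psi\le1,\\ \textit{final}&\text{if } w\ge0\text{ and }f\le-\delta\|u\|^2.\end{cases}$$

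Our aim is to show that a final state exists. Observe that $u\in\mathcal K$ implies $\|u\|\le1$, by (4.1).

LEMMA 4.3. *If a state satisfies $u\in\mathcal K$, $w\le0$ and $w+\delta\psi\le1$, then $\psi>0$ and $f\le-\delta\|u\|^2$. In particular, the state is open or final.*

*Proof.* Since $f\psi\le-\|u\|^2<0$, we have $\psi>0$. Moreover,

$$\psi\,(f+\delta\|u\|^2)=w+(\delta\psi-1)\|u\|^2\le w\,(1-\|u\|^2)\le0.\qquad\square$$

The next lemma shows that a blocking constraint can be added at no cost. For this reason, the number and conditioning of the constraints do not enter the bounds.

LEMMA 4.4. *Let $(L,C)$ be open, and let $a$ be a normal that does not vanish on $L$ and satisfies $a^Tu=0$. Then $(L\cap a^\perp,C)$ is open or final.*

*Proof.* The hypotheses imply that $a$ does not vanish on $L\cap h^\perp$, so $Na\ne0$. By Lemma 4.2, $u$ and $f$ are unchanged, and $\psi$ is replaced by some $\psi'\in[0,\psi]$. If the new value $w'$ is nonnegative, the new state is final, since $f\le-\delta\|u\|^2$ by Lemma 4.3. Otherwise, note that $w'+\delta\psi'=(f+\delta)\psi'+\|u\|^2$ is affine in $\psi'$. It is at most one for $\psi'=0$ and for $\psi'=\psi$, so the new state is open. $\square$

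LEMMA 4.5. *There exists a state that is open or final.*

*Proof.* By (4.1) and (4.2), the polyhedron $\{p\in\mathcal K\mid h^Tp=1\}$ is nonempty and bounded, and the minimum of $p^TBp$ on it is at most $-\delta$. Choose a minimizer $u$ that is orthogonal to as many normals as possible, and let $L$ be the working subspace defined by these normals.

Then $u$ is a local minimizer on $\{p\in L\mid h^Tp=1\}$. Hence $z^TBu=0$ and $z^TBz\ge0$ for all $z\in L\cap h^\perp$. If $z^TBz=0$ for some such $z\neq0$, a step along $z$ would reach a minimizer orthogonal to an additional normal. Thus $(L,B)$ is a state, with minimizer $u$. It satisfies $f\le-\delta\le-\delta\|u\|^2$ and $w+\delta\psi=(f+\delta)\psi+\|u\|^2\le1$. It is open if $w<0$, and final otherwise. $\square$

LEMMA 4.6. *Let $(L,B)$ be a state with $\psi>0$, and define $\kappa$ by $w+\kappa\psi=1$. Let $T$ be the set of indices $i$ for which $e_i$ does not vanish on $L$, and assume that $u_i>0$ for all $i\in T$. Then for some $i\in T$, the function $w(s)+\kappa\psi(s)$ of Lemma 4.2 with $a=e_i$ has nonpositive slope.*

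*Proof.* The slope for the index $i$ is

$$\sigma_i=u_i^2\psi-(f+\kappa)\|Ne_i\|^2-2u_i\,u^TNe_i,\qquad\text{where}\quad f+\kappa=\frac{1-\|u\|^2}{\psi}.$$

For $i\in T$ we have $h_i>0$. For $i\notin T$ we have $u_i=0$ and $Ne_i=0$. Since $h^Tu=1$ and $Nh=0$,

$$(4.4)\qquad \sum_{i\in T}\frac{h_i}{u_i}\sigma_i=\psi-\frac{1-\|u\|^2}{\psi}\sum_{i\in T}\frac{h_i}{u_i}\|Ne_i\|^2.$$

From $N\Pi=N$ and $Nh=0$ we obtain $\psi=\sum_{i\in T}(Ne_i)^T(\Pi e_i-h_iu)$. Furthermore,

$$\sum_{i\in T}\frac{u_i}{h_i}\|\Pi e_i-h_iu\|^2=\sum_{i\in T}\big(h_iu_i-2u_i^2+h_iu_i\|u\|^2\big)=1-\|u\|^2.$$

The Cauchy–Schwarz inequality now gives

$$\psi^2\le(1-\|u\|^2)\sum_{i\in T}\frac{h_i}{u_i}\|Ne_i\|^2 .$$

Hence (4.4) is nonpositive, and so is some $\sigma_i$. $\square$

These lemmas are now combined.

**THEOREM 4.7.** *Assume that (4.2) holds. There exist a working subspace $L$, a matrix $C=B+d\,e_ie_i^T$ with $d\ge0$, and a nonzero $u\in\mathcal K\cap L$ such that $u^TCu\le-\delta\|u\|^2$, the matrix $C_L$ is nonsingular with exactly one negative eigenvalue, and $\operatorname{trace}C_L^{-1}\le0$.*

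*Proof.* By Lemma 4.1, any final state has these properties. Suppose that there is no final state. By Lemma 4.5 there is an open state. Let $L$ have the least dimension among the subspaces of open states. Lemma 4.4 then implies that

$$(4.5)\qquad a^Tu>0\quad\text{in every open state on }L,\text{ for every normal }a\text{ that does not vanish on }L.$$

Let $N$ be the matrix of the state $(L,B)$, and define $T$ as in Lemma 4.6. Consider any open state $(L,B+d\,e_ie_i^T)$ with $i\in T$. It corresponds to some $s_0$ in the family of Lemma 4.2(ii), whose parameter ranges over $[0,1/N_{ii})$, with $1/0=\infty$. Define $\kappa\ge\delta$ by $w(s_0)+\kappa\psi(s_0)=1$, and let $R(s)=w(s)+\kappa\psi(s)$.

*Let $I$ be an interval of parameters that contains $s_0$ and on which $R\le1$. Then all the states in $I$ are open.* Indeed, $w+\delta\psi\le R\le1$ on $I$. The set of parameters of open states is open in $I$, by (4.5) and continuity. It is closed in $I$, because a limit of such states satisfies the hypotheses of Lemma 4.3 and cannot be final. Hence this set is all of $I$.

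*The slope of $R$ is positive.* If $N_{ii}=0$, then $Ne_i=0$, so $u$ and $\psi$ do not depend on $s$ and the slope is $u_i^2\psi>0$. Suppose that $N_{ii}>0$ and that the slope is nonpositive. Then all the states in $[s_0,1/N_{ii})$ are open. By Lemma 4.2(i), their data converge to those of $(L\cap e_i^\perp,B)$. This state is open or final by Lemma 4.3, and its subspace has smaller dimension, which is impossible.

It follows that $R\le1$ on $[0,s_0]$, so $(L,B)$ is open. The same conclusion is immediate if the open state on $L$ has $i\notin T$, since its data are then those of $(L,B)$.

Finally, apply the argument to the open state $(L,B)$, with $s_0=0$ and each $i\in T$ in turn. All the slopes are positive. In view of (4.5), this contradicts Lemma 4.6. $\square$

**5. Restoration of a Positive-Definite Reduced Hessian.** We show next that the trace condition allows the smallest eigenvalue to be raised by imposing a few bounds. For a polynomial $\chi$ with only real zeros, let $z_r(\chi)$ denote the smallest zero of its $r$-th derivative.

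The first lemma is a version for subspaces of a result of Ravichandran [14, Theorem 2.3], which rests on the interlacing method of Marcus et al. [9]. We use the classical fact that if the zeros of two real-rooted polynomials interlace, so do the zeros of their derivatives (see Rahman and Schmeisser [13]).

LEMMA 5.1. *Let $\chi$ be the characteristic polynomial of $C_L$, and let $0\le r<\dim L$. There is a set $J$ of $r$ indices such that $p^TCp\ge z_r(\chi)\|p\|^2$ for all $p\in L$ with $p_J=0$.*

*Proof.* We use induction on $r$. The case $r=0$ is clear, so let $r\ge1$. Let the columns of $Q$ be an orthonormal basis for $L$. For each $j$ with $\pi_j=\|Q^Te_j\|^2>0$, let $\chi_j$ be the characteristic polynomial of $C_{L\cap e_j^\perp}$. Cramer's rule gives

$$\pi_j\,\chi_j(t)/\chi(t)=e_j^TQ(tI-C_L)^{-1}Q^Te_j .$$

Summation over $j$ yields $\sum_j\pi_j\chi_j=\chi'$. By the induction hypothesis, it suffices to find $j$ with $z_{r-1}(\chi_j)\ge z$, where $z=z_r(\chi)$.

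Let $\eta_1\le\eta_2$ be the two smallest zeros of $\chi^{(r-1)}$. Each $\chi_j$ interlaces $\chi$. Hence the smallest zero of $\chi_j^{(r-1)}$ is at least $\eta_1$, and its other zeros are at least $\eta_2$. If $\eta_1=\eta_2$, then $z=\eta_1$ and any $j$ will do.

Otherwise $\eta_1<z<\eta_2$. If every $\chi_j^{(r-1)}$ had its smallest zero below $z$, each would have exactly one zero in $(-\infty,z]$, and all would have the same nonzero sign at $z$. This contradicts $\sum_j\pi_j\chi_j^{(r-1)}(z)=\chi^{(r)}(z)=0$. $\square$

The second lemma goes back to Schur [15]. A short proof is included.

LEMMA 5.2. *If $\chi$ has only real zeros, the differences $z_r(\chi)-z_{r-1}(\chi)$ are nondecreasing for $1\le r<\deg\chi$.*

*Proof.* It suffices to prove that $z_2-z_1\ge z_1-z_0$ when $\deg\chi\ge3$. This is clear if $z_1=z_0$. Otherwise, after an affine change of variable and a scaling, $z_0=-1$, $z_1=0$ and

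$$\chi(t)=(1+t)P(t),\qquad P(t)=\prod_j(1-\xi_jt),\qquad \xi_j>0,\qquad\sum_j\xi_j=1 .$$

For $0\le t<1$, put $\zeta_j=\xi_j/(1-\xi_jt)$, $S_1=\sum_j\zeta_j$ and $S_2=\sum_j\zeta_j^2$. By the Cauchy–Schwarz inequality, $S_1^2\le\sum_j\zeta_j^2/\xi_j=S_1+tS_2$. Hence $S_1^2-S_2\le S_1$, and

$$\chi''(t)=P(t)\big((1+t)(S_1^2-S_2)-2S_1\big)<0 .$$

Since $z_2\ge z_1=0$, it follows that $z_2\ge1$. $\square$

LEMMA 5.3. *Let $L$ and $C$ be given by Theorem 4.7, and let $r\ge1$. There is a set $J$ of at most $r$ indices such that $p^TCp\ge(r-1)\delta\|p\|^2$ for all $p\in L$ with $p_J=0$.*

*Proof.* If $\dim L\le r$, choose $J$ so that $p\in L$ and $p_J=0$ imply $p=0$. Otherwise let $\chi$ be the characteristic polynomial of $C_L$. The vector $u$ shows that $z_0\le-\delta$.

The origin lies strictly between the two smallest eigenvalues of $C_L$. On that interval $\chi'/\chi$ is decreasing, and $\chi'(0)/\chi(0)=-\operatorname{trace}C_L^{-1}\ge0$. Hence $z_1\ge0$. Lemma 5.2 gives $z_r\ge(r-1)\delta$, and the result follows from Lemma 5.1. $\square$

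**6. Construction of the Working Set.** The results of the last two sections are now applied to a shifted Hessian.

LEMMA 6.1. *Let $n_0\ge2$, $k\ge2$ and $\alpha<\gamma$, and define $\beta$ by*

$$(6.1)\qquad \alpha+\beta=\frac{k-1}{n_0-1}\,(\gamma-\alpha).$$

*There exist a working subspace $L$, a nonzero $u\in\mathcal K\cap L$ and a set $K$ of at most $k$ indices such that*

$$u^THu\le-\alpha\|u\|^2\qquad\text{and}\qquad p^THp\ge\beta\|p\|^2\quad\text{for all }p\in L\text{ with }p_K=0 .$$

*Proof.* Put $\delta=(\gamma-\alpha)/(n_0-1)$ and $B=H+(\alpha-\delta)I$. By (4.1),

$$p^{*T}Bp^*=-n_0\delta\le-\delta\,(h^Tp^*)^2,$$

so (4.2) holds. Let $L$, $C=B+d\,e_ie_i^T$ and $u$ be given by Theorem 4.7. Since $d\ge0$,

$$u^THu\le u^TCu-(\alpha-\delta)\|u\|^2\le-\alpha\|u\|^2 .$$

Let $J$ be given by Lemma 5.3 with $r=k-1$, and put $K=J\cup\{i\}$. If $p\in L$ and $p_K=0$, then

$$p^THp=p^TCp-(\alpha-\delta)\|p\|^2\ge\big((k-1)\delta-\alpha\big)\|p\|^2=\beta\|p\|^2 .\qquad\square$$

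LEMMA 6.2. *If $\alpha>0$ and $\beta>0$ in Lemma 6.1, then $\hat\gamma_k\ge\alpha$ and $\gamma_k\ge\alpha\beta/(\alpha+\beta)$.*

*Proof.* Extend the rows of $A_+$ by normals to a basis for $L^\perp$. Then add independent vectors $e_j$, $j\in K$, until the null space is $\{p\in L\mid p_K=0\}$. The result is an admissible working set for which $u$ is a $k$-direction. Hence $\hat\gamma_k\ge\alpha$.

To obtain a conjugate direction, let $v$ minimize $p^THp$ on the polyhedron

$$\mathcal P=\{p\in\mathcal K\cap L\mid p_K=u_K\}.$$

The objective is strongly convex on $\mathcal P$, so $v$ exists, and $(u-v)^THv\ge0$. Therefore $u^THu\ge v^THv+\beta\|u-v\|^2$, and

$$-v^THv\ge\alpha\|u\|^2+\beta\|u-v\|^2\ge\frac{\alpha\beta}{\alpha+\beta}\big(\|u\|+\|u-v\|\big)^2\ge\frac{\alpha\beta}{\alpha+\beta}\|v\|^2 .$$

The first inequality also shows that $v\ne0$.

Extend the rows of $A_+$ by normals to a basis for the span of all normals orthogonal to $v$. Then add independent vectors $e_j$, $j\in K$, until the span contains all of them. Call the resulting matrix $W$. Its null space is contained in $\{p\in L\mid p_K=0\}$, so $W$ is admissible. At most $k$ components of $Wv$ are nonzero.

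If $Wz=0$, then $v\pm\varepsilon z\in\mathcal P$ for all small $\varepsilon$, and hence $z^THv=0$. Thus $Hv$ lies in the range of $W^T$, and $v$ is a conjugate $k$-direction. $\square$

**THEOREM 6.3.** *Let $x$ satisfy A1 and A2, and let $k\ge2$. Then, with artificial bounds permitted as in Section 2.3,*

$$\hat\gamma_k\ge\frac{k-1}{n_0+k-2}\,\gamma\qquad\text{and}\qquad\gamma_k\ge\frac{k-1}{\big(\sqrt{n_0-1}+\sqrt{n_0+k-2}\,\big)^2}\,\gamma .$$

*Proof.* If $n_0\le k$, then $p^*$ is a conjugate $k$-direction for any square admissible working set, and $\gamma_k=\hat\gamma_k=\gamma$. Assume that $n_0>k$.

The number $\beta$ in (6.1) is positive whenever $\alpha<(k-1)\gamma/(n_0+k-2)$. The first bound follows from Lemma 6.2 by letting $\alpha$ increase to this value.

For the second bound, put $\rho=\sqrt{(n_0+k-2)/(n_0-1)}$ and $\alpha=(1-1/\rho)\gamma$. Then (6.1) gives $\beta=(\rho-1)\gamma$, and

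$$\frac{\alpha\beta}{\alpha+\beta}=\frac{\rho-1}{\rho+1}\,\gamma=\frac{\rho^2-1}{(\rho+1)^2}\,\gamma ,$$

which is the stated value. $\square$

Since $n_0\le n$, this completes the proof of (1.2) and (1.3).

In the setting of [5], the theorem also gives a guarantee that uses deletions only. There the working set has full row rank, contains all active constraints, and has a positive-definite reduced Hessian. Its $m_0$ rows with zero multipliers, which include the artificial rows, form a matrix $A_0$. The columns of $Y_0$ are the solutions of the KKT equations that release these rows one at a time, so that $A_0Y_0=I$. Put $\Theta=Y_0^THY_0$, and let $v_R$ denote the components of a vector $v$ that belong to regular constraints.

COROLLARY 6.4. *In this setting, assume that $\gamma_0=\max\{-v^T\Theta v\mid v_R\ge0,\ \|v\|\le1\}$ is positive. Then rows of $A_0$ may be deleted one at a time, keeping the reduced Hessian positive definite, so that the release of at most two remaining rows gives a nonzero feasible solution $p$ of the KKT equations with*

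$$-p^THp\ge\frac{\gamma_0}{4m_0-2}\,\|A_0p\|^2 .$$

*Proof.* Apply Theorem 6.3 with $k=2$ at the origin of the problem of minimizing $\frac12v^T\Theta v$ subject to $v_R\ge0$. We obtain an index set $S$ with $\Theta_{SS}$ positive definite, and a nonzero $v$ with $v_R\ge0$, $(\Theta v)_S=0$ and at most two nonzero components outside $S$. Since $(\sqrt{m_0-1}+\sqrt{m_0})^2\le4m_0-2$, it satisfies $-v^T\Theta v\ge\gamma_0\|v\|^2/(4m_0-2)$.

The rows in $S$ may be deleted in any order, because all the pivots are positive [5, Lemmas 5.1 and 6.2]. The feasible direction $p=Y_0v$ satisfies $A_0p=v$ and $Hp=A_+^T\lambda+A_0^T\Theta v$ for some $\lambda$ [5, (3.2) and Lemma 4.1]. As $(\Theta v)_S=0$, it solves the KKT equations of the smaller working set. $\square$

The corollary measures $p$ by $\|A_0p\|$. Theorem 3.2 shows that no such guarantee holds in the Euclidean norm unless artificial constraints may be added.

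**7. Conclusions.** At every first-order point that is not a local minimizer, some working set of active constraints and artificial bounds allows a fraction $1/(4n-2)$ of the best feasible negative curvature to be obtained by releasing at most two constraints. No rule for choosing such a working set can guarantee more than $(1+o(1))\,3/(8n)$ for directions of the form used in [5]. Releasing $k$ constraints improves the worst case only in proportion to $k$, so a fixed fraction of the curvature may require the release of a fixed fraction of $n$ constraints.

These results do not remove the inherent difficulty of a dead point. A polynomial-time procedure that found such a direction whenever one exists would decide local optimality, which is NP-hard.

For fixed $k$, the two sides of (1.2) differ asymptotically by the factor $1+1/k$. The exact constant remains open.
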